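\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{times,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\VC}{\mathrm{VC}}

\begin{document}

\title{On the Price of Semantic Abstraction in Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting a system into approximately independent semantic modules can make it
much cheaper to validate. We show that the same split can make it polynomially
more expensive to train. If two sensors are each summarized by one of $k$
symbols, then reaching failure probability $\epsilon$ takes, in the worst case,
$\Theta(\epsilon^{-1/(2k-2)})$ times as many examples as the best end-to-end
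learner needs. The lower bound allows the modules to be trained jointly. The
upper bound holds for all hypothesis classes and trains them separately. For any
fixed number of sensors, at least two, the price of Boolean modules is
$\Theta(\epsilon^{-1/2})$, and $(1+o(1))\log_2\log(1/\epsilon)$ bits per module
are necessary and sufficient for a polylogarithmic price.
\end{abstract}

\section{Introduction}

Systems that must almost never fail are often assembled from modules that
exchange short, meaningful messages. Shalev-Shwartz and Shashua \cite{SS16} call
this design semantic abstraction, and give a statistical argument for it. When a
failure requires $T$ approximately independent events, $m$ examples can certify a
failure probability of order $m^{-T}$, while testing the system as a black box
certifies only order $1/m$. Their argument concerns the validation of a given
system. We ask how far it extends to training. Suppose that the independence
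assumption is available to both approaches. Can a modular system always be
trained from as few examples as an unrestricted one?

To see what can go wrong, consider a car that uses a camera and a radar to decide
whether there is an obstacle ahead. Either sensor determines the answer, so a
perfect system exists in which each module reports one bit. A module trained on a
finite sample, however, is more certain on some inputs than on others. Suppose
that the radar module can tell when it is guessing and the camera module cannot.
If the radar may report ``unsure'', we consult the camera only in that case, and
a failure takes two rare events. If it must report ``obstacle'' or ``clear'', we
cannot tell whom to believe when the modules disagree, and one rare event is
enough. We will see that adding a third symbol does not settle the matter: every
finite vocabulary has a similar weakness.

The ingredients of this question have a long history. Sensors that each determine
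the label, and are independent given it, come from co-training \cite{BM98}.
Redundancy as a means of validating driving systems is developed in \cite{SSS17}
and examined critically in \cite{GRS21}. In concept bottleneck models
\cite{Koh20}, soft module outputs have been observed to carry information that
hard ones do not \cite{Mah21}. Fusing quantized messages is the subject of
decentralized detection \cite{Tsi93}, which has also been studied with training
data \cite{NWJ05,HZT19}. The closest quantitative result that we know is due to
Pensia, Jog and Loh \cite{PJL22}. For testing between two known distributions,
they show that $k$-valued messages increase the required number $n$ of
\emph{sensors} by a factor $O(\max\{1,(\log n)/k\})$, and that this is tight. We
are not aware of a corresponding result for the number of \emph{training
examples}. Our proofs borrow the one-inclusion graph \cite{HLW94}, boosting by
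filtering \cite{Sch90}, and geometrically spaced confidence levels, which also
appear in \cite{PJL22}. Our fusion rule is a discrete version of Fisher's method
for combining tests \cite{Fis32}.

In the next section we show that the price in training examples is polynomial in
$1/\epsilon$. We find its exact exponent for two sensors and every vocabulary
size, and for Boolean modules and every number of sensors. In the remaining cases
we determine the exponent only to within a factor smaller than two, which is
enough to find the number of bits that a module needs.

\section{Main Results}

Fix a number of sensors $T\ge2$ and a constant $c\ge1$. Sensor $t$ has a domain
$X_t$ and a known class $H_t$ of functions from $X_t$ to $\{0,1\}$. We take the
domains to be countable to avoid questions of measurability. Since the modules
have yet to be trained, we impose the approximate independence of \cite{SS16} on
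all events, and not only on the failures of particular modules.

\begin{definition}[task]
A task is a pair of distributions $P_0,P_1$ on $X_1\times\cdots\times X_T$ with
two properties.
\begin{enumerate}
\item There are $h_t\in H_t$ such that $P_y[h_t(x_t)=y]=1$ for all $t$ and
$y\in\{0,1\}$.
\item For all $t$ and $y$, if the event $A$ depends only on $x_t$ and the event
$B$ only on $x_1,\ldots,x_{t-1}$, then $P_y[A\cap B]\le c\,P_y[A]\,P_y[B]$.
\end{enumerate}
\end{definition}

A learner with sample size $m\ge1$ receives $m$ independent negative examples from
$P_0$ and $m$ independent positive examples from $P_1$. It may be randomized, and
it outputs a Boolean function $f$ of $x=(x_1,\ldots,x_T)$. Its two failure
probabilities are $\err_y=\E\,P_y[f(x)\ne y]$, where the expectation is over the
training. Note that the sample already reveals the correct answer $h_t(x_t)$ for
every sensor, so the modules are fully supervised.

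\begin{definition}[$k$-symbol system]
A $k$-symbol system is a function $f(x)=F(\phi_1(x_1),\ldots,\phi_T(x_T))$ in which
each module $\phi_t$ takes at most $k$ values. We write $m_k(\epsilon)$ for the
least sample size at which some learner that outputs $k$-symbol systems has
$\err_0,\err_1\le\epsilon$ on every task. The end-to-end sample complexity
$m_\infty(\epsilon)$ is defined in the same way, with no restriction on $f$.
\end{definition}

Only the form of the output is restricted. The modules and the fusion rule $F$
may be arbitrary functions, chosen together after seeing the whole sample. Clearly
$m_2\ge m_3\ge\cdots\ge m_\infty$. The \emph{price} of $k$ symbols is
\[
\Pi_k(\epsilon)=\sup_{H_1,\ldots,H_T}\frac{m_k(\epsilon)}{m_\infty(\epsilon)}~,
\]
where the supremum is over classes with $m_\infty(\epsilon)<\infty$. Throughout,
$k\ge2$ and $K=k-1$.

We use two basic facts. First, suppose that the modules are trained on disjoint
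parts of the sample, with independent coins. If $A_t\subseteq X_t$ is determined by
the training of module $t$, then for every nonempty set $J$ of sensors,
\begin{equation}\label{eq:prod}
\E\,P_y[x_t\in A_t\text{ for all }t\in J]~\le~
c^{|J|-1}\prod_{t\in J}\E\,P_y[x_t\in A_t]~.
\end{equation}
Second, a class of VC dimension $d$ has a learner whose expected error, given $n$
i.i.d.\ examples labeled by a member of the class, is at most $d/(n+1)$
\cite{HLW94}. Applying it to the equal mixture of $P_0$ and $P_1$, we can train a
Boolean module for sensor $t$, at sample size $n$, with
\begin{equation}\label{eq:vc}
\err_0,~\err_1~\le~2\,\VC(H_t)/n~.
\end{equation}

We begin with the lower bound. It says that, for every $k$, one extra symbol can
save a polynomial factor.

\begin{lemma}\label{lem:lower}
If $\epsilon\le2^{-T-5}k^{-k}$, there are finite classes $H_1,\ldots,H_T$ with
\[
m_k(\epsilon)\ge\frac{1}{2^{T+11}k^2\,\epsilon}
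\qquad\text{and}\qquad
m_{k+1}(\epsilon)\le6\sqrt c\;\epsilon^{-1+\frac1{2k-2}}~.
\]
The first bound holds even if $P_0$ and $P_1$ are product distributions, only the
second sensor is restricted to $k$ symbols, and $F$ sees the raw input of all the
others.
\end{lemma}

\begin{proof}
Let $q=\lfloor(2^{T+5}k\epsilon)^{-1/K}\rfloor$. Then $q\ge k$, so
$(1+1/q)^K\le e$ and
\begin{equation}\label{eq:q}
\frac{1}{e\,2^{T+5}k\epsilon}~\le~q^K~\le~\frac1{2^{T+5}k\epsilon}~.
\end{equation}
Put $N=1+q+\cdots+q^K\le2q^K$. Each domain is a disjoint union of blocks, and
$H_t$ consists of all labelings with the following numbers of negative and
positive points in each block.
\[
\begin{array}{l|l|c|c}
\text{sensor}&\text{block}&\text{negatives}&\text{positives}\\ \hline
1&i=0,\ldots,K&q^{K-i}&q^{i}\\
2&j=0&q^K&0\\
2&j=1,\ldots,K&q^{K-j}&q^{j-1}\\
2&j=K+1&0&q^K\\
t\ge3&\text{a single block}&N&N
\end{array}
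\]
Every member of every class has exactly $N$ points of each label. Call a point of
$X_t$ \emph{seen} if it occurs in the training data.

\emph{Learning with $k+1$ symbols.} Train the first two modules on disjoint
samples of size $n$, and ignore the other sensors. On an unseen point, a module
reports the index of its block. On a seen negative it reports $0$. On a seen
positive, $\phi_1$ reports $K$ and $\phi_2$ reports $K+1$. The system outputs $1$
if and only if $\phi_1+\phi_2\ge K+1$.

Consider any task. Since $p(1-p)^n\le1/n$, the probability that a test point of
label $y$ is unseen and belongs to a given set of $s$ points is at most $s/n$. On a
negative input, $\phi_1,\phi_2\le K$. A failure therefore forces
$\phi_1,\phi_2\ge1$, so both points are unseen. On a positive input,
$\phi_2\ge1$. A failure forces $\phi_1\le K-1$ and $\phi_2\le K$, so again both
points are unseen. By (\ref{eq:prod}),
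\[
\err_0\le\frac c{n^2}\sum_{j=1}^K\sum_{i=K+1-j}^Kq^{K-i}q^{K-j}~,
\qquad
\err_1\le\frac c{n^2}\sum_{j=1}^K\sum_{i=0}^{K-j}q^{i}q^{j-1}~.
\]
Each inner sum is geometric with largest term $q^{K-1}$, so both errors are at most
$2cKq^{K-1}/n^2$. By (\ref{eq:q}),
$Kq^{K-1}\le k^{1/K}\epsilon^{-1+1/K}\le2\epsilon^{-1+1/K}$. Hence
$n=\lceil2\sqrt c\,\epsilon^{-1+1/(2K)}\rceil$ suffices, and $2n$ satisfies the
claimed bound.

\emph{Learning with $k$ symbols.} Let $m\le N/(16k)$. Draw $h_t$ uniformly from
$H_t$, independently for each $t$. Let $P_y$ be the product of the uniform
distributions on the sets $h_t^{-1}(y)$. Call the sample \emph{good} if, in every
block and for each label, at most half of the points with that label are seen.
This can be decided from the sample alone. It always holds for the sensors
$t\ge3$. The first two sensors have $4k$ nonempty pairs of a block and a label.
Each point is seen with probability at most $m/N$, so by Markov's inequality each
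pair violates the condition with probability at most $2m/N$. The sample is thus
good with probability at least $1/2$.

Condition on a good sample and on the learner's coins. This fixes the output
$f(x)=F(x_1,\phi(x_2),x_3,\ldots,x_T)$. All consistent labelings give the sample
the same likelihood, so the $h_t$ remain independent, each uniform over the
consistent members of $H_t$. The conditional mean of $P_y$ is therefore a product
$Q_{1,y}\times\cdots\times Q_{T,y}$. Consider a block of sensor $t$ with $n_y$
points of label $y$, and let $U$ be its nonempty set of unseen points. The points
of $U$ are interchangeable, and at least $n_y/2$ of them have label $y$. Hence
\begin{equation}\label{eq:post}
Q_{t,y}(x)~\ge~\frac{n_y}{2N}\cdot\frac1{|U|}\qquad\text{for all }x\in U~.
\end{equation}

For each block of sensor $2$, choose a symbol that $\phi$ assigns to at least a
$1/k$ fraction of its unseen points. There are $k+1$ blocks, so two blocks $j<j'$
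receive the same symbol $\sigma$. Block $j$ has $q^{K-j}$ negatives, and block $j'$
has at least $q^j$ positives. Block $K-j$ of sensor $1$ has the opposite
proportions: $q^j$ negatives and $q^{K-j}$ positives. Draw $x_1$ uniformly from the
unseen points of that block, and independently draw each $x_t$, $t\ge3$, uniformly
from the unseen points of $X_t$. Let $w$ be the probability that
$F(x_1,\sigma,x_3,\ldots,x_T)=1$. By (\ref{eq:post}), the conditional failure
probabilities on negative and on positive inputs are at least
\[
\frac{q^j}{2N}\cdot\frac{q^{K-j}}{2Nk}\cdot\frac{w}{2^{T-2}}
\qquad\text{and}\qquad
\frac{q^{K-j}}{2N}\cdot\frac{q^{j}}{2Nk}\cdot\frac{1-w}{2^{T-2}}~.
\]
Their sum is $q^K/(2^TkN^2)\ge1/(2^{T+2}kq^K)\ge8\epsilon$. So the average of
$\err_0+\err_1$ over the random task is at least $4\epsilon$, and on some task one
of the two exceeds $\epsilon$. Thus $m_k(\epsilon)>N/(16k)\ge q^K/(16k)$, and
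(\ref{eq:q}) completes the proof.
\end{proof}

The classes in Lemma~\ref{lem:lower} depend on $\epsilon$. The VC dimension of each
is the sum, over its blocks, of the smaller of the two counts, which is at most
$\epsilon^{-1/2}$ for $H_1$ and $H_2$. For Boolean modules, one pair of familiar
classes works for all small $\epsilon$. This makes the camera and radar example
precise.

\begin{example}\label{ex:int}
Let $T=2$ and $X_1=X_2=\mathbb{Q}$. Let $H_1$ be the unions of at most three
intervals and $H_2$ the intervals that contain the origin. Then
$m_2(\epsilon)\ge2^{-15}/\epsilon$ for $\epsilon\le2^{-9}$, while
$m_3(\epsilon)\le2\lceil\sqrt{24c/\epsilon}\,\rceil$.
\end{example}

\begin{proof}
We embed the classes of Lemma~\ref{lem:lower} with $k=2$. Place the two blocks of
sensor $1$ side by side. One has a single positive and the other a single negative,
so three intervals suffice. For sensor $2$, place block $2$ inside $(-1,1)$, block
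$1$ at $\{-1,1\}$, and block $0$ to the right of $1$. This gives the lower bound.

For the upper bound, use disjoint samples of size $n$. The second module reports
the label of $x_2$ if all consistent intervals agree on it, and ``unsure''
otherwise. It is unsure on a positive point only if that point is strictly the
farthest from the origin, on its side, among the $n+1$ positives. The same holds
for negatives with ``nearest'' in place of ``farthest''. Each event has probability
at most $2/n$. When the second module is unsure we follow the first, which errs with
probability at most $12/n$ by (\ref{eq:vc}), since $\VC(H_1)=6$. By
(\ref{eq:prod}), both errors are at most $24c/n^2$.
\end{proof}

For instance, take $c=1.1$ and $\epsilon=10^{-18}$, the scale considered in
\cite{SS16}. Boolean modules then need more than $3\times10^{13}$ examples of each
label, while $1.1\times10^{10}$ suffice with three symbols.

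We now turn to the upper bound. All that we are given is that some end-to-end
learner succeeds, and from this we must extract learners for the individual
sensors. Say that $(\alpha,\beta)$ is \emph{$m$-achievable} for a class $H$ if a
learner for that single sensor, with sample size $m$, has $\err_0\le\alpha$ and
$\err_1\le\beta$ whenever $P_0$ and $P_1$ are supported on $h^{-1}(0)$ and
$h^{-1}(1)$ for some $h\in H$.

\begin{lemma}\label{lem:extract}
Let $m=m_\infty(\epsilon)<\infty$ and $\eta=2e^T\epsilon$. There are functions
$\beta_t:(0,1]\to[0,1]$ such that:
\begin{enumerate}
\item $(\alpha,\beta_t(\alpha))$ is $m$-achievable for $H_t$, for every $\alpha$.
\item If $\prod_t\alpha_t\ge\eta$, then $\prod_t\beta_t(\alpha_t)\le\eta$.
\item If $\VC(H_t)>2m$, then $\beta_t(1)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a sequence $z\in X_t^{2m+1}$, define a bipartite graph $G_t(z)$ on the label
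vectors that $H_t$ induces on $z$. The left vertices are those with exactly $m+1$
zeros, and the right vertices are those with exactly $m+1$ ones. Two vectors are
adjacent if they differ in one position. All degrees are at most $m+1$. An
\emph{$(a,b)$-core} is a nonempty subgraph with all left degrees at least $a$ and
all right degrees at least $b$. Let $b$ be the largest positive integer for which
some $G_t(z)$ has an $(\alpha(m+1),b)$-core, with $b=0$ if there is none. Set
$\beta_t(\alpha)=b/(m+1)$. If $z$ is shattered, all degrees in $G_t(z)$ equal
$m+1$, which proves part 3.

\emph{Part 1.} Every nonempty subgraph of $G_t(z)$ has a left vertex of degree less
than $\alpha(m+1)$ or a right vertex of degree at most $b$. Delete such vertices
one at a time, in an order that depends only on $z$. When a left vertex is deleted,
mark its remaining edges $1$. When a right vertex is deleted, mark them $0$. Each
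left vertex then has fewer than $\alpha(m+1)$ edges marked $1$, and each right
vertex has at most $b$ edges marked $0$.

The learner draws a uniform permutation of $2m+1$ positions. Given a test point, it
uses the permutation to arrange that point and the training points into a sequence
$z$. The two possible labels of the test point give two label vectors. If only one
is induced by $H_t$, the learner predicts accordingly, and is right. Otherwise the
vectors form an edge, and it predicts the mark. Suppose the test point is negative.
Given $z$, the true label vector is a fixed left vertex, and by exchangeability the
test position is uniform among its $m+1$ zeros. Hence $\err_0\le\alpha$. In the
same way, $\err_1\le b/(m+1)$.

\emph{Part 2.} Write $\beta_t=\beta_t(\alpha_t)$, and assume that all these numbers
are positive, since otherwise there is nothing to prove. For each $t$, choose an
$(\alpha_t(m+1),\beta_t(m+1))$-core in some $G_t(z_t)$, with edge set $E_t$. Let
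$E=E_1\times\cdots\times E_T$. Each $g\in E$ defines an experiment, carried out
independently for each sensor. Draw $m$ negatives uniformly from the $m$ positions
of $z_t$ where both ends of $g_t$ are $0$. Draw $m$ positives uniformly from the
$m$ positions where both are $1$. Use the remaining position as the test point. Let
$w(g)$ be the probability that the end-to-end learner predicts $1$ in this
experiment.

A tuple $u$ of left vertices of the cores defines a task: under $P_y$, each sensor
independently picks a uniform position of $z_t$ at which $u_t$ equals $y$. Draw a
sample and a negative test input from this task. For $g\in E$ with left ends $u$,
consider the event that, for every $t$, the test position is the one flipped by
$g_t$ and no training example uses it. These events are disjoint, and each has
probability
\[
\left(\frac1{m+1}\Big(\frac m{m+1}\Big)^m\right)^T\ge(e(m+1))^{-T}~.
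\]
Given the event for $g$, the data follow the experiment of $g$. Since
$\err_0\le\epsilon$, the sum of $w(g)$ over the $g$ with left ends $u$ is at most
$\epsilon(e(m+1))^T$. Symmetrically, the same bound holds for the sum of $1-w(g)$
over the $g$ with given right ends. There are at most
$|E|/\prod_t(\alpha_t(m+1))$ tuples of left vertices and at most
$|E|/\prod_t(\beta_t(m+1))$ tuples of right vertices. Adding all the inequalities
and dividing by $|E|$ gives
\[
1~\le~\frac\eta2\left(\frac1{\prod_t\alpha_t}+\frac1{\prod_t\beta_t}\right),
\]
from which part 2 follows.
\end{proof}

Rounding a confidence to one of $k$ levels loses accuracy. The next lemma, a
one-sided form of boosting by filtering \cite{Sch90}, recovers it with extra
examples.

\begin{lemma}\label{lem:filter}
Let $(\alpha,\beta)$ be $m$-achievable for $H$, with $\alpha\le1$, and let $L,r$ be
positive integers. Then $(\alpha^L+L\alpha/r,\;L\beta)$ is $Lrm$-achievable. The
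same holds with the roles of the two labels exchanged.
\end{lemma}

\begin{proof}
We train $L$ classifiers in turn, each on fresh examples, and output their AND. Let
$W_i$ be the set on which the first $i$ of them all predict $1$, and let
$p_i=P_0[W_i]$, so that $p_0=1$. In round $i$, take $m$ groups of $r$ negatives.
From each group keep the first point that lies in $W_{i-1}$, or the first point if
there is none. Run the given learner on these $m$ points and on $m$ positives.

Condition on the earlier rounds, and write $p=p_{i-1}$. The kept points are i.i.d.\
from a distribution $Q$ supported on negatives. The new classifier therefore has
expected error at most $\alpha$ under $Q$ and at most $\beta$ under $P_1$. A union
bound gives $\err_1\le L\beta$. If $p>0$, then every $A\subseteq W_{i-1}$ satisfies
\[
P_0[A]=\frac{p}{1-(1-p)^r}\,Q[A]~\le~\Big(p+\frac1r\Big)Q[A]~,
\]
because $(1-p)^r\le1/(1+rp)$. If $p=0$, then $p_i=0$. Thus
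$\E p_i\le\alpha(\E p_{i-1}+1/r)$, and by induction
$\err_0=\E p_L\le\alpha^L+L\alpha/r$.
\end{proof}

We can now replace any end-to-end learner by separately trained modules.

\begin{lemma}\label{lem:upper}
Let $\tau=\min\{T,4k-6\}$. There is a constant $C$, depending only on $T$ and $c$,
such that for all classes $H_1,\ldots,H_T$ and all $\epsilon\le k^{-Ck}$,
\[
m_k(\epsilon)~\le~k^C\,\epsilon^{-\frac{1-1/\tau}{k-1}}\;m_\infty(\epsilon)~.
\]
\end{lemma}

\begin{proof}
Let $m=m_\infty(\epsilon)$, which we may assume is finite. Note that $\tau\ge2$.

Suppose first that more than $\tau$ sensors have $\VC(H_t)\le2m$. Then
$\tau=4k-6$, so there are at least $4K-1$ such sensors. Train Boolean modules for
$4K-1$ of them on disjoint samples of size $n$, and take a majority vote. A failure
requires $2K$ modules to err. By (\ref{eq:prod}) and (\ref{eq:vc}), both errors are
at most $2^{4K}(4cm/n)^{2K}=(16cm/n)^{2K}$. So
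$n=\lceil16cm\,\epsilon^{-1/(2K)}\rceil$ suffices, and the total sample size, at
most $Tn$, is within the claimed bound.

Otherwise, choose a set $I$ of $\tau$ sensors that includes all those with
$\VC(H_t)\le2m$. We use only the sensors in $I$. Taking $\alpha_t=1$ outside $I$ in
parts 2 and 3 of Lemma~\ref{lem:extract}, we get
\begin{equation}\label{eq:key}
\prod_{t\in I}\alpha_t\ge\eta\quad\Longrightarrow\quad
\prod_{t\in I}\beta_t(\alpha_t)\le\eta~.
\end{equation}
Set
\[
\rho=\eta^{1/(\tau K)},\qquad\lambda=2^{\tau+2},\qquad
D=\lceil2e^T(c\lambda k)^\tau\rceil~.
\]
The number $D$ is bounded by a power of $k$ whose exponent depends only on $T$ and
$c$. For large enough $C$, the assumption on $\epsilon$ therefore gives
$\rho\le1/D\le1/2$.

\emph{The modules.} For $t\in I$ and $j=1,\ldots,K$, let
$a_j=\rho^{1+\tau(j-1)}$ and $b_{t,j}=\beta_t(a_j)$. The pair $(a_j,b_{t,j})$ is
$m$-achievable. Apply Lemma~\ref{lem:filter} with the labels exchanged, $L=2$ and
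$r=D$. It shows that $(2a_j,\;b_{t,j}^2+2b_{t,j}/D)$ is $2Dm$-achievable. Apply the
lemma again, now as stated, with $L=\tau+1$ and $r=\lceil D\rho^{1-\tau}\rceil$.
Since $a_j\le\rho\le1/D$, we obtain a classifier $f_{t,j}$ on $X_t$ with
\begin{align}
\E\,P_0[f_{t,j}=1]&\le(2a_j)^{\tau+1}+2(\tau+1)a_j\rho^{\tau-1}/D
~\le~\lambda\rho^{\tau j}/D~,\label{eq:fp}\\
\E\,P_1[f_{t,j}=0]&\le(\tau+1)(b_{t,j}^2+2b_{t,j}/D)
~\le~\lambda\,b_{t,j}\max\{b_{t,j},1/D\}~.\label{eq:fn}
\end{align}
The $K$ classifiers of one sensor share their examples, and different sensors use
disjoint parts of the sample. The total sample size is
$2\tau(\tau+1)D\lceil D\rho^{1-\tau}\rceil m$. This is within the claimed bound,
because $\rho^{1-\tau}\le\epsilon^{-(1-1/\tau)/K}$.

Let $\phi_t(x_t)$ be the largest $j$ with $f_{t,j}(x_t)=1$, or $0$ if there is
none. This takes at most $k$ values. The system outputs $1$ if and only if
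\[
\sum_{t\in I}\phi_t(x_t)\ge K~.
\]
We bound the probability of each vector of reports $(\ell_t)_{t\in I}$ that causes
a failure.

\emph{Negative inputs.} Here $\sum_t\ell_t\ge K$. The set $J=\{t:\ell_t\ge1\}$ is
nonempty, and $f_{t,\ell_t}(x_t)=1$ for all $t\in J$. By (\ref{eq:prod}) and
(\ref{eq:fp}), this has probability at most
$(c\lambda)^\tau\rho^{\tau K}/D=(c\lambda)^\tau\eta/D$.

\emph{Positive inputs.} Here $\sum_t\ell_t\le K-1$, and $f_{t,\ell_t+1}(x_t)=0$ for
all $t\in I$. We have
\[
\prod_{t\in I}a_{\ell_t+1}=\rho^{\tau+\tau\sum_t\ell_t}\ge\rho^{\tau K}=\eta~,
\]
so (\ref{eq:key}) gives $\prod_{t\in I}b_{t,\ell_t+1}\le\eta$. All factors of this
product are at most $1$, and one of them is at most $\eta^{1/\tau}\le\rho\le1/D$.
By (\ref{eq:prod}) and (\ref{eq:fn}), the probability is again at most
$(c\lambda)^\tau\eta/D$.

There are $k^\tau$ vectors of reports, so both errors are at most
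$(c\lambda k)^\tau\eta/D\le\epsilon$.
\end{proof}

Since $m_\infty\le m_{k+1}$, Lemmas~\ref{lem:lower} and~\ref{lem:upper} bound the
price from both sides. This is our main result.

\begin{corollary}\label{cor:main}
Let $\tau=\min\{T,4k-6\}$. There is a constant $C\ge1$, depending only on $T$ and
$c$, such that for all $k\ge2$ and $\epsilon\le k^{-Ck}$,
\[
k^{-C}\,\epsilon^{-\frac1{2k-2}}~\le~\Pi_k(\epsilon)~\le~
k^{C}\,\epsilon^{-\frac{1-1/\tau}{k-1}}~.
\]
In particular, if $T=2$ or $k=2$, then $\tau=2$, and for fixed $k$ and
$\epsilon\to0$,
\[
\Pi_k(\epsilon)=\Theta\big(\epsilon^{-1/(2k-2)}\big)~.
\]
\end{corollary}

When $T\ge3$ and $k\ge3$, the two exponents differ by the factor $2-2/\tau$, and we
do not know the exact exponent. The gap does not affect the leading term in the
number of bits that a module must report.

\begin{corollary}
For every fixed $T\ge2$ and $c\ge1$, $(1+o(1))\log_2\ln(1/\epsilon)$ bits per
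module are necessary and sufficient for the price to be polylogarithmic in
$1/\epsilon$.
\end{corollary}

\begin{proof}
Write $\Lambda=\ln(1/\epsilon)$, fix $0<\gamma\le1/C$, and let
$k=\lfloor\gamma\Lambda/\ln\Lambda\rfloor$, so that
$\log_2k=(1+o(1))\log_2\Lambda$. For small $\epsilon$ we have $k\ge2$ and
$Ck\ln k\le\Lambda$, and Corollary~\ref{cor:main} gives
\[
\Lambda^{1/(2\gamma)-C}~\le~\Pi_k(\epsilon)~\le~\Lambda^{2/\gamma+C}~.
\]
The upper bound proves sufficiency. The lower bound exceeds any prescribed power of
$\Lambda$ once $\gamma$ is small enough. As $\Pi_k$ is nonincreasing in $k$, this
proves necessity.
\end{proof}

In conclusion, the advantage of semantic abstraction in validation, established in
\cite{SS16}, cannot be extended to a general advantage in training. Under
approximate independence, and although a perfect system with one-bit modules exists,
every fixed vocabulary can cost a polynomial factor in examples. The polynomial loss
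is due to the vocabulary alone. Separately trained modules that report about
$\log\log(1/\epsilon)$ bits of confidence, fused by thresholding their sum, are
within a polylogarithmic factor of every end-to-end learner.

\end{document}
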